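\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\T}{^{\intercal}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{The Minimal Joule Heat of Sampling a Gaussian Posterior on a Thermodynamic Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A thermodynamic computer can sample a $d$-dimensional Gaussian posterior by storing the prior and the likelihood in resistor networks and letting a noisy current relax. This dissipates heat of order $d\ln d$. We determine, to leading order, the least heat achievable by any way of driving such a circuit. The controller may use arbitrary feedback, memory, computation and time, but it learns about the data only through the noisy circuit. Only the heat in the resistors is charged. Suppose that the eigenvalues of the posterior precision lie in a fixed interval $[\alpha,\beta]$ and approach a given distribution. Then one sample at fixed Wasserstein error costs $(\Lambda+o(1))\,d\ln d$ in the worst case when the means may have squared norm of order $d$, and half of this when they vanish. The constant $\Lambda$ is the value of an extremal problem for polynomials in the complex plane, and linear filters attain it. It follows that the order $d\ln d$ cannot be improved in the worst case, while relaxation asymptotically dissipates at least twice the minimum. For an evenly spread spectrum with $\beta\ge2\alpha$, the constant is of order $(\alpha\beta)^{-1/2}$. At fixed $\alpha$, ill-conditioning therefore makes sampling cheaper in heat, although it makes it more expensive in matrix-vector products.
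\end{abstract}

\section{Introduction}

Thermodynamic computers solve problems in linear algebra and probability using the dynamics of noisy analog circuits \cite{tla,melanson}. Aifer et al.\ \cite{tbi} designed such circuits for Bayesian inference. For a Gaussian prior and likelihood, their device relaxes to the posterior while dissipating Joule heat $O(d\ln d)$. They asked what limits thermodynamics places on the resources needed for Bayesian inference. Here we determine the limit on the heat of their Gaussian circuit.

Two kinds of lower bound are available, and neither answers this question. The first is the optimal transport speed limit \cite{aurell}, which has been applied to thermodynamic computers in \cite{rolandi,whitelam}. It bounds the dissipated work by a squared Wasserstein distance divided by the duration. It vanishes for slow protocols, and it does not account for the controller's ignorance of the answer.

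The second kind counts exact products with the precision matrix. At condition number $\kappa$, one Gaussian sample takes $\Theta(\sqrt\kappa\ln d)$ products over a wide range of $\kappa$ \cite{chewi,zhou}. The sharp constant for the number of rounds at bounded width is also known \cite{dogariu}. These bounds do not constrain heat, because a continuously driven circuit makes infinitely many products, each arbitrarily weak. Work on noisy gradients either counts queries \cite{chen} or studies the noise amplification of particular momentum methods \cite{mohammadi}.

We show that the minimal heat is $(\Lambda+o(1))\,d\ln(d/\varepsilon^2)$ at Wasserstein error $\varepsilon$, and half of that for centered problems (Theorem~\ref{thm:main}). The result concerns one sample, a fixed spectral interval and spectral distribution, and errors $\varepsilon=d^{\gamma+o(1)}$ with $0\le\gamma<1/2$. The lower bound holds for all controllers that see the data only through the circuit, including nonlinear ones of unlimited bandwidth. The upper bound is attained by applying one scalar linear filter to every wire.

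We also estimate $\Lambda$ (Theorem~\ref{thm:constant}). Relaxation pays the same amount for every mode of the posterior, however stiff. The optimal device pays for each mode roughly in proportion to its standard deviation. For an evenly spread spectrum, this saves a factor of order at least $\sqrt\kappa$.

The lower bound rests on a sum rule. To a run of an arbitrary device we attach a holomorphic error function, and we show that the heat in each mode bounds an area integral of its logarithm. This is in the spirit of Bode's integral relations for feedback amplifiers \cite{bode}, and it uses classical tools from the theory of Volterra operators \cite{gk}. The hard instances have a fixed spectrum and a random eigenbasis, as in \cite{chewi,openai,zhou}. Our use of integration by parts to bound a second moment follows the approach of \cite{chatterjee}. The optimal controller combines rank-one pole placement with interpolation on lemniscates \cite{walsh}. It writes a variance as a sum of two squares, as is done for exact products in \cite{dogariu}.

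\section{Thermodynamic Bayesian Inference with Feedback}

\subsection{Gaussian-Gaussian circuit}

Let the prior be $\cN[\mu_\pi,\Sigma_\pi]$, and let the observation $y\in\mathbb R^d$ have likelihood $\cN[\theta,\Sigma_\ell]$. The posterior is $\cN[A^{-1}b,A^{-1}]$, where
\begin{equation}
A=\Sigma_\pi^{-1}+\Sigma_\ell^{-1},\qquad b=\Sigma_\pi^{-1}\mu_\pi+\Sigma_\ell^{-1}y .
\end{equation}
In the circuit of \cite{tbi}, the covariances are conductance matrices, the means are current sources, and $\theta$ is the vector of currents passing between the two networks. We use the units of that paper, in which the noise power is fixed, time is measured in $\tau$ and energy in $\tilde I^2L$. The integrated voltage $Y_t$ across the networks and noise sources obeys
\begin{equation}\label{eq:record}
dY_t=(b-A\theta_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
where $B$ is a standard Brownian motion. The resistors dissipate heat at the rate
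\begin{equation}\label{eq:power}
\dot Q=(\theta-\mu_\pi)\T\Sigma_\pi^{-1}(\theta-\mu_\pi)+(\theta-y)\T\Sigma_\ell^{-1}(\theta-y)
=\theta\T A\theta-2b\T\theta+c_0 ,
\end{equation}
with $c_0=\mu_\pi\T\Sigma_\pi^{-1}\mu_\pi+y\T\Sigma_\ell^{-1}y$. Closing the circuit with inductors imposes $d\theta=dY$, which is Langevin relaxation.

\subsection{General devices}

We replace the inductors by an arbitrary controller. Its \emph{record} at time $t$ consists of an independent random seed and the path of $Y$ up to time $t$. A \emph{device} specifies three things:
\begin{itemize}
\item a locally square integrable current $\theta_t$, progressively measurable with respect to the record;
\item an almost surely finite stopping time $T$;
\item an output $\hat X\in\mathbb R^d$ determined by the record at time $T$.
\end{itemize}
Equation \eqref{eq:record} is understood in the weak sense, and the heat is $Q=\int_0^T\dot Q\,dt$. For example, inductors in series with any feedback voltage $u_t$ give the device $d\theta=dY+u_t\,dt$.

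Two modeling choices should be kept in mind. First, the controller has no other access to $A$ and $b$. Some such restriction is necessary, since otherwise it could sample without using the circuit. In particular, digital preprocessing of $A$, as in \cite{moroder}, is excluded. Second, the controller is ideal and its own energy use is not charged. This strengthens the lower bound, but it means that the upper bound concerns the heat in the resistors only.

\subsection{The heat of a polynomial}

Fix $K=[\alpha,\beta]$ with $0<\alpha<\beta<\infty$, and a probability measure $\nu$ on $K$. Write $\ln_+=\max(\ln,0)$ and $\|p\|_K=\max_K|p|$. For $a\in K$, define
\begin{equation}\label{eq:cost}
\cC_a[p]=\frac{2a}{\pi}\int_{\mathbb C}\frac{\ln_+|p(z)|}{|z-a|^4}\,d^2z ,
\end{equation}
where $d^2z$ is area measure, and set
\begin{equation}\label{eq:Lambda}
\Lambda(K,\nu)=\inf\left\{\frac{\int\cC_a[p]\,d\nu(a)}{\ln(1/\|p\|_K)}\;:\;p\text{ a real polynomial},\ p(0)=1,\ \|p\|_K<1\right\}.
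\end{equation}

To see where this comes from, consider a linear controller and a centered problem. A mode with eigenvalue $z$ ends with some variance $v(z)$, and its relative error is $f(z)=1-zv(z)$. This function is entire, equals $1$ at the origin, and must be small on $K$. It must therefore be large somewhere in the complex plane, and \eqref{eq:cost} is the price that the mode $a$ pays for this. For relaxation during a time $t$ we have $f(z)=e^{-2zt}$ and $\cC_a[f]=t$, which is indeed the heat per mode up to a bounded term.

\section{Complexity}

\subsection{Energy complexity}

Fix $m_0\ge0$. We call an instance \emph{admissible} if it satisfies the following assumptions.
\begin{itemize}
\item The eigenvalues of $A$ lie in $K$, and their empirical distribution is within $1/\ln d$ of $\nu$ in Wasserstein-1 distance.
\item $\mu_\pi\T\Sigma_\pi^{-1}\mu_\pi\le m_0d$ and $y\T\Sigma_\ell^{-1}y\le m_0d$.
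\end{itemize}
The case $m_0>0$ is the scaling of the means in \cite{tbi}, and $m_0=0$ is the centered case. As in \cite{tbi}, a device has error $\varepsilon$ if
\begin{equation}
\mathcal W_2\big(\mathrm{law}(\hat X),\cN[A^{-1}b,A^{-1}]\big)^2\le\varepsilon^2\|A^{-1}\| .
\end{equation}
Let $Q_*(d,\varepsilon)$ be the infimum, over devices with error $\varepsilon$ on every admissible instance, of the largest expected heat on an admissible instance. The device may depend on $d,\varepsilon,K,\nu$ and $m_0$.

\begin{theorem}\label{thm:main}
Fix $K$, $\nu$, $m_0$ and $0\le\gamma<1/2$, and let $\varepsilon=d^{\gamma+o(1)}$. Put $\chi=1$ if $m_0=0$, and $\chi=2$ if $m_0>0$. Then, as $d\to\infty$,
\begin{equation}
Q_*(d,\varepsilon)=\big(\chi\,\Lambda(K,\nu)+o(1)\big)\;d\,\ln\frac{\sqrt d}{\varepsilon}.
\end{equation}
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower}. It places no restriction on the duration, so slow driving does not remove this heat. The upper bound is proved in Appendix~\ref{app:upper}. Any constant larger than $\chi\Lambda$ is achieved by a linear controller with $O(\ln d)$ steps that never mixes different wires.

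\subsection{Dependence on the spectrum}

\begin{theorem}\label{thm:constant}
For all $K$ and $\nu$ we have $\Lambda(K,\nu)\le1/(4\alpha)$. If $\beta\ge2\alpha$, then for every $0<s\le1/4$,
\begin{equation}\label{eq:twosided}
c\int\frac{d\nu(a)}{\sqrt{\alpha a}}\;\le\;\Lambda(K,\nu)\;\le\;\frac Cs\int\Big(\frac\beta a\Big)^{s}\frac{d\nu(a)}{\sqrt{\alpha a}},
\end{equation}
where $c,C>0$ are absolute constants.
\end{theorem}

The proof is in Appendix~\ref{app:constant}. Let $\kappa=\beta/\alpha\ge2$. With $s=1/(4+\ln\kappa)$, the two sides of \eqref{eq:twosided} differ by a factor $O(\ln\kappa)$. Up to this factor, each mode is charged in proportion to its posterior standard deviation $a^{-1/2}$. If $\nu$ has density $O(1/\beta)$, as the uniform distribution does, then $s=1/4$ gives
\begin{equation}\label{eq:uniform}
\Lambda(K,\nu)=\Theta\Big(\frac{1}{\alpha\sqrt\kappa}\Big).
\end{equation}
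Here the limit $d\to\infty$ is taken at fixed $\kappa$.

\subsection{Comparison with relaxation}

Relaxation from $\theta=0$ for a time $t$ gives mean $(\Id-e^{-At})A^{-1}b$ and covariance $(\Id-e^{-2At})A^{-1}$. Some admissible instances have $d^{1-o(1)}$ eigenvalues equal to $\alpha$, with the mean in that eigenspace. Error $\varepsilon$ therefore requires $t\ge(\chi/(2\alpha)-o(1))\ln(\sqrt d/\varepsilon)$. The fluctuations alone dissipate
\begin{equation}
\int_0^t\tr(\Id-e^{-2As})\,ds=td-O(d).
\end{equation}
(This It\^o term is missing from the explicit work bound in Appendix C of \cite{tbi}. It does not affect the final estimate $O(d\ln(d/\varepsilon^2))$ of that paper.)

Relaxation thus has a constant of at least $1/(2\alpha)$ in place of $\Lambda$. By Theorem~\ref{thm:constant}, this is at least twice the optimum for every spectral distribution. In the setting of \eqref{eq:uniform} it exceeds the optimum by a factor $\Omega(\sqrt\kappa)$.

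On the other hand, $\Lambda>0$ for $K=[2,4]$. For this interval the hard instances of Appendix~\ref{app:lower} satisfy the normalization $\|\Sigma_\pi\|,\|\Sigma_\ell\|\le1$ of \cite{tbi}. Hence, for the errors covered by Theorem~\ref{thm:main}, no device improves on the worst-case order $d\ln(d/\varepsilon^2)$ obtained there for one sample.

\section{Conclusion}

A circuit that stores a Gaussian model in resistors must dissipate heat in order to read that model through noise. We have identified the leading term of this heat for one posterior sample. Nonlinear feedback, unlimited bandwidth and slow driving give no asymptotic advantage over a well-chosen linear filter. Such a filter can improve greatly on relaxation, because it need not keep the stiff modes at equilibrium while the slow modes converge.

We do not have a closed form for $\Lambda$. We have also not treated non-Gaussian likelihoods, errors that decay polynomially in $d$, or condition numbers that grow with $d$. The main practical question is how much of the saving survives when the controller must be a passive network, or must pay for its own operation.

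\appendices

\section{Preliminaries}\label{app:prelim}

We write $\|\cdot\|$ for the operator norm, $|\cdot|_F$ for the Frobenius norm, and $\sym M=(M+M\T)/2$. The singular values of $V$ are $s_1(V)\ge s_2(V)\ge\cdots$. The average over the circle $|w|=\varrho$ is $\langle\cdot\rangle_\varrho$. We use the following standard facts.

\emph{Polynomials} \cite{walsh,ransford}. If $p$ has degree $k$, Markov's inequality states that $\|p'\|_K\le2k^2\|p\|_K/(\beta-\alpha)$. The Bernstein--Walsh inequality states that $\ln|p|\le\ln\|p\|_K+kg_K$. Here $g_K$ is the Green function of $K$ with pole at infinity, which is continuous and vanishes on $K$. A function holomorphic near a set $\{|p|\le1\}$ can be approximated there by polynomials of degree $k$ with error $O(e^{-ck})$.

\emph{Determinants} \cite{gk}. Jensen's formula and Weyl's inequality between eigenvalues and singular values give
\begin{equation}\label{eq:weyl}
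\big\langle\ln|\det(\Id+wV)|\big\rangle_\varrho\le\sum_i\ln_+(\varrho s_i(V)).
\end{equation}
We will combine this with the identity
\begin{equation}\label{eq:radial}
4\int_0^\infty\ln_+(\varrho s)\,\varrho^{-3}\,d\varrho=s^2 .
\end{equation}

\emph{Green's identity.} Let $u$ be subharmonic on $\mathbb C$, negative near $a$, and at most $C(1+|z|)$. Since $\nabla^2|z-a|^{-2}=4|z-a|^{-4}$,
\begin{equation}\label{eq:green}
\frac2\pi\int\frac{u_+(z)}{|z-a|^4}\,d^2z=\int\frac{d\mu(z)}{|z-a|^2},\qquad \mu=\frac1{2\pi}\nabla^2u_+ .
\end{equation}

Throughout, $r=\ln(\sqrt d/\varepsilon)$ and $\lambda=\ln d$, so that $r=(1/2-\gamma+o(1))\lambda$.

\section{Lower Bound on the Heat}\label{app:lower}

\subsection{The hard instances}

Choose $q=\lceil\lambda^5\rceil$ points $a_1,\dots,a_q$ of $K$, with repetitions allowed. Let $\lceil\lambda^3\rceil$ of them form an equally spaced grid of $K$, and let the others be equally spaced quantiles of $\nu$. Split the columns of a Haar orthogonal matrix $O$ into $q$ blocks whose sizes $n_1,\dots,n_q$ differ by at most one. Let $\Pi_l$ project onto the span of block $l$. Fix a deterministic vector $b$ with $|b|^2=\alpha m_0d/2$, and set
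\begin{equation}
A=\sum_la_l\Pi_l,\qquad \Sigma_\pi^{-1}=\Sigma_\ell^{-1}=A/2,\qquad \mu_\pi=0,\qquad y=2A^{-1}b .
\end{equation}
For large $d$ these instances are admissible, and they satisfy $\dot Q\ge\alpha|\theta|^2/2$. Since $b$ is fixed, we subtract $bt$ from $Y_t$ from now on.

Consider a device with error $\varepsilon$. We may assume that its expected heat is $O(d\lambda)$. Put
\begin{equation}
S=\int_0^T\theta_t\theta_t\T\,dt .
\end{equation}
Stop the device, with output $0$, if $\int|\theta_t|^2dt$ reaches $d\lambda^{3/2}$. By Markov's inequality this happens with probability $o(1)$, and it can only lower the heat. Thus $\tr S\le d\lambda^{3/2}$ always.

We say that a random quantity is $\tO(x)$ if, for some constant $C$, it is bounded by $x\lambda^C$ with probability $1-o(1)$, simultaneously for all block indices. Since $q$ is of order a power of $\lambda$, a bound of this form on the root mean square suffices.

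By Girsanov's theorem, the law of $O$ given the record has density proportional to
\begin{equation}\label{eq:posterior}
\exp\Big(-\frac12\sum_l\tr\big(\Pi_lH(a_l)\big)\Big),\qquad H(z)=z\,\sym\!\int_0^T\theta_t\,dY_t\T+\frac{z^2}{2}S,
\end{equation}
with respect to Haar measure. The matrix $H(z)$ is determined by the record. We have $\int\theta\,dY\T=-SA+\sqrt2\int\theta\,dB\T$ and $\E|\int\theta\,dB\T|_F^2=d\,\E\tr S$. Hence $|H(a_l)|_F=\tO(d)$.

\subsection{One eigenspace determines the others}

Fix a reference block $j$ and write $\Pi=\Pi_j$ and $n=n_j$. On the range of $\Pi$, define
\begin{equation}
J_l=\Id+\frac1n\,\Pi\big(H(a_l)-H(a_j)\big)\Pi .
\end{equation}

\begin{lemma}\label{lem:transfer}
We have $\|J_l^{-1}\|=\tO(1)$. Let $Z_1,Z_2$ be matrices of the same shape with $d$ rows, determined by the record, with $|Z_1|_F^2,|Z_2|_F^2=\tO(d)$. Then
\begin{equation}\label{eq:transfer}
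\frac1n\tr\big(Z_1\T\Pi J_l^{-1}\Pi Z_2\big)=\frac1{n_l}\tr\big(Z_1\T\Pi_lZ_2\big)+\tO(d^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The case $l=j$ is trivial. Otherwise write $\Pi'=\Pi_l$, $n'=n_l$, $H=H(a_l)-H(a_j)$ and
\begin{equation}
\Delta=n\Pi'-n'\Pi+\Pi H\Pi' .
\end{equation}
For a column $o_i$ in block $j$ and a column $o_k$ in block $l$, let $\partial_{ik}$ be the infinitesimal rotation with $\partial_{ik}o_i=o_k$ and $\partial_{ik}o_k=-o_i$. It preserves Haar measure. Given vectors $e,x$ determined by the record, consider the vector field
\begin{equation}
\mathcal D=\sum_{i,k}(o_i\T e)(o_k\T x)\,\partial_{ik}.
\end{equation}
Its divergence with respect to Haar measure is $n\,e\T\Pi'x-n'e\T\Pi x$. Also
$\mathcal D\Pi=-\mathcal D\Pi'=\Pi'xe\T\Pi+\Pi ex\T\Pi'$, and the other projections do not move. Applying $\mathcal D$ to the logarithm of \eqref{eq:posterior} therefore gives $e\T\Pi H\Pi'x$. So $e\T\Delta x$ is the divergence of $\mathcal D$ with respect to the conditional law of $O$. Integration by parts gives
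\begin{equation}\label{eq:ibp}
\E\big[(e\T\Delta x)^2\mid\text{record}\big]=-\E\big[\mathcal D(e\T\Delta x)\mid\text{record}\big]\le4(d+\|H\|)\,|e|^2|x|^2 .
\end{equation}
Apply \eqref{eq:ibp} to the columns of $H$, $Z_1$ and $Z_2$, using the triangle inequality in $L^2$ for the trace. This yields
\begin{equation}\label{eq:three}
|H\Delta H|_F=\tO(d^{5/2}),\qquad |H\Delta Z_2|_F=\tO(d^2),\qquad \tr(Z_1\T\Delta Z_2)=\tO(d^{3/2}).
\end{equation}

Let $U=\Pi-\Pi H\Pi'/n'$, so that $\|U\|=\tO(1)$. Direct multiplication shows that
\begin{equation}\label{eq:U}
\frac Un=\frac{\Pi'}{n'}-\frac{\Delta}{nn'},\qquad J_lU=\Pi-\frac{\Pi H\Delta}{nn'} .
\end{equation}
Hence $J_l(\Pi-UH\Pi/n)=\Pi+\Pi H\Delta H\Pi/(n^2n')$. The last term has norm $\tO(d^{-1/2})$, so $\|J_l^{-1}\|=\tO(1)$. Now \eqref{eq:U} gives
\begin{equation}
\frac{J_l^{-1}\Pi}{n}=\frac{\Pi'}{n'}-\frac\Delta{nn'}+\frac{J_l^{-1}\Pi H\Delta}{n^2n'},
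\end{equation}
and \eqref{eq:transfer} follows from \eqref{eq:three}.
\end{proof}

\subsection{An invertible holomorphic factorization}

Given $O$, the process $\Pi B$ is a Brownian motion in the range of $\Pi$. On this space, define
\begin{equation}
V_t=\frac1{\sqrt2\,n}\int_0^t\Pi\theta_s\,(\Pi\,dB_s)\T,\qquad V=V_T,\qquad w_l=a_l-a_j .
\end{equation}
Substituting $\Pi\,dY=-a_j\Pi\theta\,dt+\sqrt2\,\Pi\,dB$ into \eqref{eq:posterior} gives
\begin{equation}\label{eq:J}
J_l=\Id+w_l(V+V\T)+w_l^2\,\frac{\Pi S\Pi}{2n}.
\end{equation}

Put $\sigma=d\lambda^{3/2}/(2n^2)=\tO(1/d)$. For a continuous adapted matrix process $M$, the It\^o isometry gives
\begin{equation}\label{eq:ito}
\E\Big|\int dV\,M\Big|_F^2\le\sigma\,\E\sup_t|M_t|_F^2,\qquad
\E\Big|\tr\int dV\,M\Big|^2\le\sigma\,\E\sup_t\|M_t\|^2 .
\end{equation}
By Doob's inequality, $\E\sup_t|V_t|_F^2\le4n\sigma=\tO(1)$. By It\^o's formula, $VV\T-\Pi S\Pi/(2n)=2\sym\int dV\,V\T$. Therefore
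\begin{equation}\label{eq:VV}
\text{the Frobenius norm and the trace of }\ VV\T-\frac{\Pi S\Pi}{2n}\ \text{ are }\tO(d^{-1/2}).
\end{equation}
Thus $J_l$ is close to $(\Id+w_lV)(\Id+w_lV)\T$. The matrix $\Id+wV$ may be singular for some complex $w$, so we replace it by a stochastic exponential.

\begin{lemma}\label{lem:F}
Fix a disc in $\mathbb C$ centered at $0$. For large $d$ there is a holomorphic matrix function $F(w)$ on this disc, real for real $w$ and everywhere invertible, such that, uniformly on the disc,
\begin{equation}
|F(w)-\Id-wV|_F,\quad |\tr(F(w)-\Id)|,\quad |\det F(w)-1|\quad\text{are all }\tO(d^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $V^{(0)}=\Id$ and $V^{(k)}=\int dV\,V^{(k-1)}$, and put $F_t(w)=\sum_kw^kV^{(k)}_t$ and $F=F_T$. By \eqref{eq:ito} and Doob's inequality, $\E\sup_t|V_t^{(k)}|_F^2\le n(4\sigma)^k$. Similarly $\E(\tr V)^2\le\sigma$, and $\E(\tr V_T^{(k)})^2\le\sigma n(4\sigma)^{k-1}$ for $k\ge2$. The series therefore converges on the disc, and summing these bounds gives the first two estimates.

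The series solves $dF_t=w\,dV_t\,F_t$. Each scalar Brownian motion enters $dV$ with a coefficient of rank one, and the determinant is affine along directions of rank one. So It\^o's formula has no second-order term, and $d\det F_t=w\det F_t\,d\tr V_t$. Hence
\begin{equation}
\det F(w)=\exp\big(w\tr V-\tfrac12w^2[\tr V]_T\big),
\end{equation}
where the quadratic variation $[\tr V]_T$ is at most $\sigma$. This proves invertibility and the third estimate.
\end{proof}

The estimates so far hold for all $j$ simultaneously. We now choose $j$ to minimize $\tr(\Pi_jS)/n_j$. By \eqref{eq:VV}, this gives $|V|_F^2\le\lambda^{3/2}$. The singular values $s_i$ of $F(w)$ then satisfy
\begin{equation}
\sum_i(s_i^2-1-\ln s_i^2)=|F-\Id|_F^2+2\,\mathrm{Re}\tr(F-\Id)-2\ln|\det F|=O(\lambda^{3/2}).
\end{equation}
Every term on the left is nonnegative. Consequently,
\begin{equation}\label{eq:few}
F(w)\text{ has }O(\lambda^{1/2})\text{ singular values below }d^{-1/5}.
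\end{equation}

Write $F_l=F(w_l)$. By \eqref{eq:J}, \eqref{eq:VV} and Lemmas~\ref{lem:transfer} and \ref{lem:F},
\begin{equation}\label{eq:Fl}
\|F_l\|,\ \|F_l^{-1}\|=\tO(1),\qquad \|(F_lF_l\T)^{-1}-J_l^{-1}\|=\tO(d^{-1/2}).
\end{equation}

We next express the heat through the matrices $V_l=F_l^{-1}V$. We have $|V_l|_F^2=\tr(VV\T(F_lF_l\T)^{-1})$ and $|J_l^{-1}-\Id|_F=\tO(1)$. Using \eqref{eq:Fl}, then \eqref{eq:VV}, and then \eqref{eq:transfer} with $Z_1=Z_2=S^{1/2}$, we find
\begin{equation}
2|V_l|_F^2=\frac1n\tr(\Pi S\Pi J_l^{-1})+o(1)=\frac1{n_l}\tr(\Pi_lS)+o(1).
\end{equation}
Let $\bar\theta$ be the time average of $\theta$. Then $S\succeq T\bar\theta\bar\theta\T$. The same three estimates, with $Z_1=Z_2=\sqrt T\,\bar\theta$, give
\begin{equation}
2s_1(V_l)^2\ge\frac Tn|F_l^{-1}\Pi\bar\theta|^2-o(1)=\frac T{n_l}|\Pi_l\bar\theta|^2-o(1).
\end{equation}
Completing the square in \eqref{eq:power} shows that $\dot Q\ge(\theta-A^{-1}b)\T A(\theta-A^{-1}b)$. Hence $Q\ge\tr(A(S-T\bar\theta\bar\theta\T))$, and so
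\begin{equation}\label{eq:heatV}
\frac Qd\ge\sum_l\frac{n_l}{d}\;2a_l\sum_{i\ge2}s_i(V_l)^2-o(1).
\end{equation}

\subsection{The sum rule}

The next lemma is deterministic.

\begin{lemma}\label{lem:sum}
Fix $R\ge1$. Let $G(w)$ be holomorphic and invertible for $|w|\le R$, with $G(0)=\Id$. Suppose that $\|G(w)-\Id-wW\|\le d^{-1/3}$ for a matrix $W$ with $|W|_F\le\lambda^{O(1)}$. Suppose also that $G(w)$ has at most $m$ singular values below $d^{-1/4}$, where $1\le m=O(\lambda^{1/2})$ and $m$ is at most the size of $G$. Then, uniformly for $1/R\le\varrho\le R$,
\begin{equation}
\big\langle\ln_+\|G(w)^{-1}\|\big\rangle_\varrho\le\sum_{i\ge2}\ln_+(\varrho s_i(W))+o(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Choose a subspace of dimension $k$, with $m\le k\le\lambda^{O(1)}$, containing the right singular vectors of $W$ whose singular values exceed $1/(4R)$. Write matrices in blocks, with this subspace first. The lower right blocks $G_{22}$ and $\Id+wW_{22}$ have inverses of norm at most $2$.

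Let $M_G$ and $M_W$ be the $k\times k$ Schur complements of these blocks in $G$ and in $\Id+wW$. Then
\begin{equation}\label{eq:schur}
\|M_G-M_W\|\le d^{-1/3}\lambda^{O(1)},\qquad \ln_+\|G^{-1}\|\le\ln_+\|M_G^{-1}\|+O(\ln\lambda).
\end{equation}
Since $M_G^{-1}$ is a block of $G^{-1}$, the matrix $M_G$ has at most $m$ singular values below $d^{-1/4}$.

For a $k\times k$ matrix $M$ with singular values $t_1\le\dots\le t_k$, put
\begin{equation}
D(M)=\prod_{i\le m}\max(t_i,1)\prod_{i>m}t_i .
\end{equation}
Every factor of $D(M_G)$ is at least $d^{-1/4}$. So, for large $d$,
\begin{equation}\label{eq:D}
\max(1,\|M_G^{-1}\|)\,|\det M_G|\le D(M_G)\le2D(M_W).
\end{equation}

Let $Z$ and $Z'$ be independent standard complex Gaussian matrices of sizes $k\times m$ and $m\times k$. We claim that, for $1/R\le|w|\le R$,
\begin{equation}\label{eq:perturb}
\E\ln|\det(M_W+wZZ')|\ge\ln D(M_W)-O(m).
\end{equation}
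By unitary invariance we may take $M_W=\mathrm{diag}(t_i)$. The logarithm is subharmonic in each entry of $Z$ and $Z'$. Its expectation can therefore only decrease when all off-diagonal entries are set to zero. The determinant then equals $\prod_{i\le m}(t_i+wZ_{ii}Z'_{ii})\prod_{i>m}t_i$. Averaging over the phase gives
$\E\ln|t_i+wZ_{ii}Z'_{ii}|=\E\ln\max(t_i,|wZ_{ii}Z'_{ii}|)\ge\ln\max(t_i,1)-O(1)$, which proves \eqref{eq:perturb}.

Extend $ZZ'$ by zero to the whole space. Then
\begin{equation}
\det(M_W+wZZ')=\frac{\det(\Id+w(W+ZZ'))}{\det(\Id+wW_{22})}.
\end{equation}
The functions $\det M_G$ and $\det(\Id+wW_{22})$ are holomorphic, have no zeros, and equal $1$ at the origin. The logarithms of their moduli thus have zero mean on circles. Combining \eqref{eq:schur}, \eqref{eq:D}, \eqref{eq:perturb} and \eqref{eq:weyl},
\begin{equation}
\big\langle\ln_+\|G^{-1}\|\big\rangle_\varrho\le\E\sum_i\ln_+\big(\varrho s_i(W+ZZ')\big)+O(m+\ln\lambda).
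\end{equation}
Finally, $s_{i+m}(W+ZZ')\le s_i(W)$, and the first $m+1$ terms contribute $O(m\ln\lambda)=o(\lambda)$.
\end{proof}

\subsection{The error function of a run}

Fix a large $R$, to be chosen below, and apply Lemma~\ref{lem:F} on the disc of radius $R+\beta$. With $F=F(z-a_j)$, define
\begin{equation}
f(z)=\begin{cases}
1-\dfrac zn\,\hat X\T\Pi\,(FF\T)^{-1}\Pi\hat X,&\chi=1,\\[2ex]
1-\dfrac{zd}{n|b|^2}\,b\T\Pi\,F^{-1}\Pi\hat X,&\chi=2 .
\end{cases}
\end{equation}
This function is holomorphic, is real on the real axis, and has $f(0)=1$. We claim that
\begin{equation}\label{eq:small}
\max_l|f(a_l)|=\tO\big((1+\varepsilon)/\sqrt d\big)\le e^{-r+o(r)} .
\end{equation}
Indeed, given $O$, we can couple $\hat X$ to an exact posterior sample $X$ so that $|\hat X-X|=\tO(\varepsilon)$. In particular $|\hat X|^2=\tO(d)$.

If $\chi=1$, then $|\Pi_lX|^2/n_l=1/a_l+\tO(d^{-1/2})$. The claim follows from \eqref{eq:Fl} and \eqref{eq:transfer} with $Z_1=Z_2=\hat X$.

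If $\chi=2$, then $|\Pi_lb|^2/n_l=|b|^2/d+\tO(d^{-1/2})$, because $O$ is Haar distributed. Hence $b\T\Pi_lX/n_l=|b|^2/(a_ld)+\tO(d^{-1/2})$. Moreover $|V\Pi b|=\tO(1)$ by \eqref{eq:ito}, and so $|F_l^{-1}\Pi b-\Pi b|=\tO(1)$. This gives
\begin{equation}
\frac1n\,b\T\Pi F_l^{-1}\Pi\hat X=\frac1n\,b\T\Pi(F_lF_l\T)^{-1}\Pi\hat X+\tO(d^{-1/2}).
\end{equation}
The claim follows from \eqref{eq:Fl} and \eqref{eq:transfer} with $Z_1=b$ and $Z_2=\hat X$.

Now let $G_l(w)=F_l^{-1}F(w_l+w)$. By Lemma~\ref{lem:F}, \eqref{eq:few} and \eqref{eq:Fl}, it satisfies the hypotheses of Lemma~\ref{lem:sum} with $W=V_l$. The definition of $f$ gives
\begin{equation}
\ln_+|f(a_l+w)|\le\frac2\chi\ln_+\|G_l(w)^{-1}\|+O(\ln\lambda).
\end{equation}
Let $\cC^R_a$ denote the integral \eqref{eq:cost} restricted to $1/R\le|z-a|\le R$. In polar coordinates, Lemma~\ref{lem:sum} and \eqref{eq:radial} give
$\chi\,\cC^R_{a_l}[f]\le2a_l\sum_{i\ge2}s_i(V_l)^2+o(r)$. Together with \eqref{eq:heatV}, this shows that with probability $1-o(1)$,
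\begin{equation}\label{eq:sumrule}
\frac Qd\ge\chi\sum_l\frac{n_l}{d}\,\cC^R_{a_l}[f]-o(r).
\end{equation}

\subsection{Reduction to a polynomial}

Fix an integer $N\ge2\beta$. We show that $Q/d\ge\chi(\Lambda-C/N-o(1))r$ whenever \eqref{eq:small} and \eqref{eq:sumrule} hold. Here $C$ denotes constants depending only on $K$ and $\nu$. We may assume that $Q/d\le\chi\Lambda r$.

Consider the annuli $t\le|z|\le8t$ with $t=8^iN$ and $1\le i\le N$. Take $R$ large enough that they all lie in the domain of every $\cC_a^R$. By \eqref{eq:sumrule}, on one of them we have $\int\ln_+|f|\,|z|^{-4}d^2z\le Cr/N$. For the corresponding $t$, subharmonicity gives $\ln|f|\le C_1t^2r/N$ on $|z|\le4t$, with $C_1$ independent of $N$.

Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $k=\lceil2C_1t^2r/N+4r\rceil$. It is real and $p(0)=1$. By Cauchy's estimates, $|p-f|\le e^{-2r}$ on $|z|\le2t$. For $|z|\ge2t$ we have $\ln|p|\le k+1+k\ln(|z|/2t)$. This outer region therefore contributes at most $Ck/t^2\le Cr/N$ to $\cC_a[p]$.

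The grid has spacing $O(\lambda^{-3})$, while $k=O(\lambda)$. So \eqref{eq:small} and Markov's inequality give $\|p\|_K\le e^{-r+o(r)}$. The ratio $k/r$ is bounded in terms of $N$, independently of $R$. By the Bernstein--Walsh inequality, we can thus choose $R$, depending only on $N$, $K$ and $\nu$, so that $|p|\le1$ within distance $1/R$ of $K$. It follows that
\begin{equation}
\cC_a[p]\le\cC_a^R[f]+Cr/N+o(r)\qquad(a\in K).
\end{equation}
It also follows that $a\mapsto\cC_a[p]$ has Lipschitz constant $O(r)$. The empirical distribution of eigenvalues may therefore be replaced by $\nu$, at a cost $o(r)$. By \eqref{eq:sumrule} and the definition \eqref{eq:Lambda},
\begin{equation}
\frac{Q}{\chi d}\ge\int\cC_a[p]\,d\nu(a)-\frac{Cr}N-o(r)\ge\Big(\Lambda-\frac CN-o(1)\Big)r .
\end{equation}
This holds with probability $1-o(1)$. Taking expectations, and then letting $N\to\infty$, proves the lower bound in Theorem~\ref{thm:main}.

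\section{Analysis of the Optimal Controller}\label{app:upper}

Fix a polynomial $p$ as in \eqref{eq:Lambda}. Multiply it by a constant slightly larger than $1$, so that $|p(0)|>1$, no critical value has modulus $1$, and still $\rho=\|p\|_K<1$. This changes the ratio in \eqref{eq:Lambda} by arbitrarily little.

The set $\Omega=\{|p|\le1\}$ has a smooth boundary $\Gamma$, contains $K$ in its interior, and omits $0$. We write $\|\cdot\|_\Omega$ for the supremum norm on it. Let $n$ be an integer of order $\ln d$, to be chosen at the end, and put
\begin{equation}
\eta=(\ln n)^{-10},\qquad \delta^2=\eta/n .
\end{equation}
Constants in this appendix may depend on $p$, $K$ and $m_0$. Note that $c_0=O(d)$, and that $|b|^2\le\beta\,b\T A^{-1}b\le\beta c_0$.

\subsection{Noisy products and short filters}

Hold the current at $\sqrt n\,\theta$ for a time $1/n$, and then at $-\sqrt n\,\theta$ for a time $1/n$. The difference of the two increments of $Y$, multiplied by $\sqrt n/2$, equals $-A\theta+\cN[0,\Id]$. This \emph{noisy product} dissipates $2\theta\T A\theta+2c_0/n$. We will use $O(n)$ noisy products, so the terms in $c_0$ total $O(d)$.

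Holding the current at $0$ for a time $2/\eta$ yields $\hat b=b+\cN[0,\eta\Id]$. This dissipates $2c_0/\eta=o(nd)$.

The controller will only form linear combinations of vectors with scalar coefficients. In an eigenbasis of $A$ the modes then evolve independently. We describe a single mode, with eigenvalue $a\in K$.

Let $P$ be a real polynomial of degree $k=O(\ln\ln n)$ with coefficients $e^{O(k)}$, and let $\zeta$ be an available variable. Evaluate $P(a)\zeta$ by Horner's rule, amplifying the current in each noisy product by a factor $1/\vartheta$. The result is $P(a)\zeta$ plus independent Gaussian noise. The noise variance is the value at $a$ of the polynomial $\vartheta^2\sum_{i<k}z^{2i}$. We choose $\vartheta=(\ln n)^{-O(1)}$ so that this polynomial has modulus at most $\eta^2$ on $\Omega$. The expected heat is then $(\ln n)^{O(1)}(1+\E\zeta^2)$. We call this a \emph{short filter}.

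\subsection{The long filter}

\begin{lemma}\label{lem:long}
There is a controller using $D=n\deg p$ noisy products with the following property. It takes a bounded number of available variables $\zeta_i$, together with real polynomials $P_i$ of degree less than $D$. It returns $\sum_iP_i(a)\zeta_i$ plus independent centered Gaussian noise of variance $\delta^2N(a)$. Here $N$ is a real polynomial that does not depend on the $P_i$, and $\|N\|_\Omega=O(n)$. Uniformly in $a\in K$, the expected heat of the mode is at most
\begin{equation}\label{eq:longheat}
2n\,\cC_a[p]+o(n)+C\delta^{-2}\sum_i\|P_i\|_\Omega^2\,\E\zeta_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=(p^n-1)/(p(\alpha)^n-1)$, and let $z_1,\dots,z_D\in\Gamma$ be its roots. They are simple, and $|\omega'(z_j)|$ is of order $n$. Any disc of radius $t$ contains $O(1+nt)$ of them. Their counting measure, divided by $n$, converges to $(2\pi)^{-1}\nabla^2\ln_+|p|$, which is the pullback under $p$ of the uniform measure on the unit circle. By \eqref{eq:green},
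\begin{equation}\label{eq:roots}
a\sum_j|a-z_j|^{-2}=n\,\cC_a[p]+o(n).
\end{equation}

Write $w=z-\alpha$ and $w_j=z_j-\alpha$, so that $\omega=\prod_j(1-w/w_j)$. Define
\begin{equation}
M_0=\mathrm{diag}(-1/w_j),\qquad e_j=D^{-1/2},\qquad x_j=-\frac{D^{1/2}}{w_j^2\,\omega'(z_j)},\qquad M=M_0+xe\T .
\end{equation}
Then $|x|=O(1)$. Expanding $(1/\omega-1)/w$ in partial fractions gives $1+we\T(\Id+wM_0)^{-1}x=1/\omega$. Hence $\det(\Id+wM)=1$ for all $w$, and $M$ is nilpotent. The Sherman--Morrison formula gives
\begin{equation}
e\T(\Id+wM)^{-1}=\psi(z)\T,\qquad \psi_j(z)=\frac{D^{-1/2}\,\omega(z)}{1-w/w_j}.
\end{equation}
On $\Omega$ we have $|\psi_j(z)|\le Cn^{-1/2}\min(n,|z-z_j|^{-1})$. Thus $|\psi|^2=O(n)$ on $\Omega$, and $|\psi|=O(1)$ on $K$.

Let $\bar j$ index the conjugate of $z_j$. The vectors $v$ with $v_{\bar j}=\overline{v_j}$ form a real Euclidean space of dimension $D$. The matrix $M$ preserves this space, and $e\T$ is real on it. Being nilpotent, $M$ is strictly lower triangular in some orthonormal basis of the space.

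Given an available vector $v$ in this space, the controller goes through the $D$ coordinates of this basis in order. At step $t$ it applies the current $\theta_t=(Ms)_t$, which involves only $s_1,\dots,s_{t-1}$. It then adds $\alpha\theta_t+v_t$ to the noisy product and stores the result as $s_t$. With $w=a-\alpha$ and $\xi$ a standard Gaussian vector, this gives $s=\xi+v-wMs$. Therefore
\begin{equation}
\theta=M(\Id+wM)^{-1}(\xi+v),\qquad \delta\,e\T s=\delta\,\psi(a)\T(\xi+v).
\end{equation}
The controller returns $\delta e\T s$. The noise has variance $\delta^2N(a)$, where $N=\sum_j\psi_j\psi_{\bar j}$, and $\|N\|_\Omega=O(n)$.

For a real polynomial $P$ of degree less than $D$, put $v[P]_j=P(z_j)/\psi_j(z_j)$. By Lagrange interpolation, $\psi\T v[P]=P$. Since $|\psi_j(z_j)|$ is of order $\sqrt n$, we have $|v[P]|\le C\|P\|_\Omega$. The choice $v=\delta^{-1}\sum_iv[P_i]\zeta_i$ gives the required output.

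The heat is $2a|\theta|^2$, and
\begin{equation}
M(\Id+wM)^{-1}=\mathrm{diag}\Big(\frac1{a-z_j}\Big)+(\Id+wM_0)^{-1}x\,\psi(a)\T .
\end{equation}
Both terms have bounded operator norm, and the second has rank one. So $\E|\theta|^2\le\sum_j|a-z_j|^{-2}+C+C\,\E|v|^2$. Now \eqref{eq:roots} gives \eqref{eq:longheat}.
\end{proof}

\subsection{Matching the mean and the variance}

Let $\mathcal A$ be the real Banach algebra of functions $\phi$ that are continuous on $\Omega$, holomorphic in its interior, and satisfy $\phi(\bar z)=\overline{\phi(z)}$. Put $h=p^{n-1}$. Division by $h$ gives $\phi=\mathsf R\phi+h\,\mathsf D\phi$, where
\begin{equation}
\mathsf R\phi(z)=\frac1{2\pi i}\oint_\Gamma\frac{\phi(t)}{h(t)}\,\frac{h(t)-h(z)}{t-z}\,dt
\end{equation}
is Hermite's interpolation polynomial. It is real and has degree less than $D$. On $\Gamma$ we have $|h|=1$, and the difference quotient is at most $C\min(n,|t-z|^{-1})$. By the maximum principle, $\mathsf R$ and $\mathsf D$ have norm $O(\ln n)$ on $\mathcal A$.

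The component of $\Omega$ containing $K$ does not meet $(-\infty,0]$. Otherwise a path in it and the mirror image of that path would surround $0$, contradicting $|p(0)|>1$. Let $g=1/z$ on this component and $g=1$ on the others. Then $\sqrt g$ belongs to $\mathcal A$ and is holomorphic near $\Omega$. Choose a real polynomial $P_0$ of degree $O(\ln\ln n)$ with $\|P_0-\sqrt g\|_\Omega\le\eta$. It is bounded above and away from zero on $\Omega$, and its coefficients are at most exponential in its degree. Also choose $k=O(\ln\ln n)$ with $\rho^k\le\eta$.

The controller draws independent standard Gaussians $\zeta_1,\zeta_2$. It uses short filters to compute
\begin{equation}
X_0=P_0^2\,\hat b+\text{noise},\qquad X_1=P_0\,\zeta_1+\text{noise},\qquad X_2=p^k\zeta_2+\text{noise},
\end{equation}
where polynomials are evaluated at $a$. Call the three noise polynomials $N_0,N_1,N_2$. Put $P_*=\mathsf R(g-P_0^2)$, and let $P_1,P_2$ be polynomials to be determined. The long filter computes
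\begin{equation}
X_3=P_*\,\hat b+P_1\zeta_1+P_2\zeta_2+p^{n-1-k}X_2+\text{noise},
\end{equation}
and the output is $\hat X=X_0+X_1+X_3$.

This output is Gaussian. Its mean is the component of $b$ in the mode, multiplied by
\begin{equation}\label{eq:mean}
P_0^2+P_*=g-h\,\mathsf D(g-P_0^2)=1/a+O(\rho^n).
\end{equation}
Its variance is
\begin{equation}\label{eq:var}
(P_0+P_1)^2+(h+P_2)^2+N_*+p^{2(n-1-k)}N_2 ,
\end{equation}
where $N_*=\eta(P_0^2+P_*)^2+N_0+N_1+\delta^2N$.

The function $E=g-P_0^2-N_*$ does not depend on $P_1$ or $P_2$, and $\|E\|_\Omega=O(\eta)$. For $\phi\in\mathcal A$, define
\begin{equation}
P_1[\phi]=\mathsf R\Big(\frac\phi{2P_0}\Big),\qquad P_2[\phi]=\mathsf R\Big(P_0\,\mathsf D\Big(\frac\phi{2P_0}\Big)\Big).
\end{equation}
These linear maps have norm $O(\ln^2n)$. Dividing twice by $h$ gives
\begin{equation}\label{eq:linear}
2P_0P_1[\phi]+2hP_2[\phi]=\phi-2h^2\,\mathsf D\Big(P_0\,\mathsf D\Big(\frac\phi{2P_0}\Big)\Big).
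\end{equation}
Since $\eta\ln^4n\to0$, the map $\phi\mapsto E-P_1[\phi]^2-P_2[\phi]^2$ is a contraction of the ball $\|\phi\|_\Omega\le2\|E\|_\Omega$ for large $n$. Take $P_1$ and $P_2$ from its fixed point. By \eqref{eq:linear}, the first three terms of \eqref{eq:var} add up to $g+O(|h|^2)$. So the variance is $1/a+O(\rho^{2n-2k})$. Together with \eqref{eq:mean}, this gives
\begin{equation}
\mathcal W_2^2\le C\big(|b|^2\rho^{2n}+d\rho^{4n-4k}\big).
\end{equation}
We have $b=0$ when $\chi=1$, and $|b|^2=O(d)$ when $\chi=2$. The error is therefore at most $\varepsilon$ for a choice
\begin{equation}
n=\Big(\frac\chi2+o(1)\Big)\frac r{\ln(1/\rho)} .
\end{equation}

It remains to add up the heat. The polynomials $P_*,P_1,P_2$ have norm $O(\eta\ln^2n)$. Also $\E X_2^2\le2\eta^2$ and $\E|\hat b|^2=O(d)$. Summed over the modes, the last term of \eqref{eq:longheat} is $O(dn\eta\ln^4n)=o(nd)$. The short filters also contribute $o(nd)$. Since $a\mapsto\cC_a[p]$ is Lipschitz, every admissible instance has
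\begin{equation}
\E Q\le2nd\Big(\int\cC_a[p]\,d\nu+o(1)\Big)=\Big(\chi\,\frac{\int\cC_a[p]\,d\nu}{\ln(1/\rho)}+o(1)\Big)\,r\,d .
\end{equation}
Taking the infimum over $p$ completes the proof of Theorem~\ref{thm:main}.

\section{Estimates of the Constant}\label{app:constant}

Dilating $K$ and $\nu$ by a factor divides $\Lambda$ by that factor. We may therefore take $K=[1,\kappa]$.

\subsection{Lower bound}

Let $\kappa\ge2$ and $a\in K$. For $p$ as in \eqref{eq:Lambda}, put $u=\ln|p|/\ln(1/\|p\|_K)$. Then $u(0)=0$ and $u\le-1$ on $K$.

The interval $K'=[1,\max(a,2)]$ lies in $K$, and its length is between $a/2$ and $a$. Its Green function satisfies $g_{K'}(0)\le\operatorname{arccosh}(1+4/a)\le\sqrt{8/a}$. On the circle $|z-1|=10a$ it satisfies $g_{K'}\ge\operatorname{arccosh}19>\frac54\sqrt8$.

Let $u_{\max}\ge0$ be the maximum of $u$ on this circle. The maximum principle between $K'$ and the circle gives
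\begin{equation}
1=u(0)+1\le(u_{\max}+1)\,\frac{4}{5\sqrt a}.
\end{equation}
Hence $u_{\max}\ge\sqrt a/4$. On the disc of radius $a$ around a maximizing point, subharmonicity gives $\int u_+\,d^2z\ge\pi a^{5/2}/4$. On this disc $|z-a|\le12a$. Therefore $\cC_a[p]\ge c\,a^{-1/2}\ln(1/\|p\|_K)$, which proves the first inequality of \eqref{eq:twosided}.

\subsection{Upper bounds}

We use fractional powers, which are the analogue here of Bode's constant-phase loop \cite{bode}. For $1/2\le\upsilon\le3/4$, the principal branch satisfies
\begin{equation}
\mathrm{Re}(1-z)^\upsilon-1=\frac{\sin\pi\upsilon}{\pi}\int_1^\infty\ln\Big|1-\frac zt\Big|\,d\big((t-1)^\upsilon\big).
\end{equation}
This function is continuous and subharmonic, and it is at most $-1$ on $[1,\infty)$.

Let $u=\int\ln|1-z/t|\,d\mu(t)$ be a positive combination of finitely many such functions, with $u\le-1$ on $K$. Define $t_i$ by $\mu([1,t_i])=i/n$, and put $p_n=\prod_{i=1}^{n^2}(1-z/t_i)$. Then
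\begin{equation}
\frac1n\ln|p_n(z)|\le\int\ln(1+|z|/t)\,d\mu(t)\le C(1+|z|^{3/4}).
\end{equation}
The normalized zero counting measures converge to $\mu$ on bounded sets, and distant zeros contribute uniformly little on compact sets. By upper semicontinuity of the logarithm, $n^{-1}\ln|p_n|\le u+o(1)$ uniformly on compact sets. Using $p_n$ in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:test}
\Lambda\le\int c(a)\,d\nu(a),\qquad c(a)=\frac{2a}\pi\int\frac{u_+(z)}{|z-a|^4}\,d^2z .
\end{equation}

First take $u=\mathrm{Re}\sqrt{1-z}-1$. The measure $(2\pi)^{-1}\nabla^2u_+$ is $dx/(2\pi)$ on the parabola $z=1-(1+ix)^2$. By \eqref{eq:green},
\begin{equation}
c(a)=\frac a{2\pi}\int_{-\infty}^\infty\frac{dx}{(a-x^2)^2+4x^2}=\frac14 .
\end{equation}
This proves the first assertion of Theorem~\ref{thm:constant}.

Next take $u=\mathrm{Re}\sqrt{1-z}-1+\kappa^{-s}\big(\mathrm{Re}(1-z)^{1/2+s}-1\big)$. Write $z-1=te^{i\varphi}$ with $|\varphi|\le\pi$. Then $\mathrm{Re}\sqrt{1-z}=\sqrt t\sin(|\varphi|/2)$, and
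\begin{equation}
\mathrm{Re}(1-z)^{1/2+s}=t^{1/2+s}\sin\big((\tfrac12+s)|\varphi|-s\pi\big)\le t^{1/2+s}(|\varphi|-2s).
\end{equation}
Consequently,
\begin{equation}\label{eq:ubound}
u\le\sqrt t\,\Big[\big(1+(t/\kappa)^s\big)|\varphi|-2s(t/\kappa)^s\Big]-1 .
\end{equation}

Suppose that $a\ge4$, and put $x=|z-a|$. If $x\le a/2$, then $a/4\le t\le3a/2$ and $|\varphi|\le Cx/a$. By \eqref{eq:ubound}, $u_+\le Cx/\sqrt a$, and $u_+=0$ unless $x\ge c\,sa(a/\kappa)^s$. This region contributes at most $Cs^{-1}a^{-1/2}(\kappa/a)^s$ to $c(a)$. If $x>a/2$, then $u_+\le C(x^{1/2}+\kappa^{-s}x^{1/2+s})$, and the contribution is at most $Ca^{-1/2}$.

If $a<4$, then \eqref{eq:ubound} shows that $u\le0$ within an absolute distance of $a$. Since $u\le C(1+|z|^{3/4})$, we get $c(a)\le C$. Substituting these bounds in \eqref{eq:test} proves the second inequality of \eqref{eq:twosided}.

\begin{thebibliography}{99}
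\bibitem{tbi} M. Aifer, S. Duffield, K. Donatella, D. Melanson, P. Klett, Z. Belateche, G. Crooks, A. J. Martinez and P. J. Coles. Thermodynamic Bayesian inference. arXiv:2410.01793, 2024.
\bibitem{tla} M. Aifer et al. Thermodynamic linear algebra. arXiv:2308.05660, 2023.
\bibitem{melanson} D. Melanson et al. Thermodynamic computing system for AI applications. arXiv:2312.04836, 2023.
\bibitem{aurell} E. Aurell, K. Gawedzki, C. Mej\'ia-Monasterio, R. Mohayaee and P. Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. \emph{J. Stat. Phys.} 147, 2012.
\bibitem{rolandi} A. Rolandi, P. Abiuso, P. Lipka-Bartosik, M. Aifer, P. J. Coles and M. Perarnau-Llobet. Energy-time-accuracy tradeoffs in thermodynamic computing. arXiv:2601.04358, 2026.
\bibitem{whitelam} S. Whitelam. The thermodynamic freedom of a thermodynamic computer. arXiv:2608.27938, 2026.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
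\bibitem{zhou} H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
\bibitem{dogariu} E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem{chen} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{mohammadi} H. Mohammadi, M. Razaviyayn and M. R. Jovanovi\'c. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.
\bibitem{bode} H. W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{gk} I. C. Gohberg and M. G. Krein. \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}. American Mathematical Society, 1969.
\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
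\bibitem{chatterjee} S. Chatterjee. Spin glasses and Stein's method. \emph{Probab. Theory Related Fields} 148, 2010.
\bibitem{walsh} J. L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\bibitem{moroder} M. Moroder, F. C. Binder and J. Goold. Digitally optimized initializations for fast thermodynamic computing. arXiv:2603.24183, 2026.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
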